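# Trace-Corrected Cross-Validation and the Realized Loss of Bounded Bagged Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded density, or a regression function with bounded response, is to be estimated from $n$ observations under squared error loss. Each candidate averages an arbitrary uniformly bounded estimate over all subsamples of some size at most $\rho n$, where $\rho<1$. The number of candidates grows at most polynomially. Leave-one-out cross-validation is corrected by the trace of a blockwise low-rank fit to a matrix of leave-two-out differences. With probability one, the $L^2$ error of the selected candidate eventually exceeds the smallest $L^2$ error realized on the same sample by at most $n^{-1/2+o(1)}$. Hence the rule is asymptotically optimal in Stone's sense whenever the smallest loss is eventually at least $n^{-1+\beta}$ for some $\beta>0$. The uncorrected rule lacks this property. The proof rests on a structure result for the small values of vector-valued polynomials in random signs.

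*AMS 2020 subject classifications.* Primary 62G07, 62G08; secondary 60E15.

*Key words and phrases.* Selection rule, asymptotic optimality, cross-validation, random forest, small ball probability.

## 1. Statement of the main result

Let $Z_1,Z_2,\dots$ be independent with common distribution $P$, and fix $B<\infty$ and $0<\rho<1$. Two problems are treated together.

*Density estimation.* Here $P$ has a density $p\le B$ on Euclidean space. Let $\mathcal F$ consist of the functions $f$ with $0\le f\le B$ and $\int f\le1$. Set
$$\gamma(f,z)=\int f^2-2f(z),\qquad L(f)=\int(f-p)^2 .$$

*Regression.* Here $Z=(X,Y)$, where $X$ is arbitrary and $|Y|\le B$, and $p(x)=E(Y\mid X=x)$. Let $\mathcal F$ consist of the functions $f$ with $|f|\le B$. Set
$$\gamma(f,(x,y))=(y-f(x))^2,\qquad L(f)=\int(f-p)^2\,dP_X .$$

Choose $s\le\rho n$ and a symmetric, jointly measurable map $g$ from samples of size $s$ to $\mathcal F$. For a set $S$ of at least $s$ indices put
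$$f_S=\binom{\#S}{s}^{-1}\sum_{U\subset S,\ \#U=s}g(Z_i:i\in U).$$
Call $f=f_{\{1,\dots,n\}}$ a *bagged estimate*. Let $f^{-i}$ and $f^{-ij}$ denote the same average with one or two indices omitted. Nothing further is required of $g$, which may change with $n$.

Bootstrap bagging has this form with $s=\lfloor 3n/4\rfloor$, up to an exponentially small error, because a resample has more than $3n/4$ distinct points with exponentially small probability. The random forests of Breiman (2001), with infinitely many trees, are therefore included. So are histograms, which are unchanged by averaging over half-samples. Indeed, if the bin volume is at least $(\log n)^2/n$, truncating the half-sample histograms at $2\sup p$ has an effect smaller than every power of $1/n$.

Define an $n\times n$ matrix $J$ by $J_{ii}=0$ and
$$J_{ij}=\gamma(f^{-i},Z_i)-\gamma(f^{-ij},Z_i),\qquad i\ne j .$$
Write $J_I$ for its restriction to $I\times I$, and $|\cdot|$ for the Euclidean norm of a vector or array.

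A *$q$-fit* is a partition of $\{1,\dots,n\}$ into at most $q$ blocks $I$, together with $I\times I$ matrices $R_I$ of rank at most $q$. Its *residual* is $(\sum_I|J_I-R_I|^2)^{1/2}$ and its *trace* is $\sum_I\operatorname{tr}R_I$. Let $\tau$ be the trace of a measurably chosen $q$-fit with least residual, and set
$$K=\frac1n\sum_{i=1}^n\gamma(f^{-i},Z_i)+\frac{\tau}{n}.$$
The first term is the leave-one-out, or out-of-bag, criterion. For a given partition, the best $R_I$ are truncated singular value decompositions. No claim is made that the best partition can be found quickly.

Let $f_{nh}$, $h\in H_n$, be bagged estimates with common $B$ and $\rho$, where $\#H_n=O(n^c)$ for some $c$. Let $L_{nh}=L(f_{nh})$, and let $K_{nh}$ be the corresponding value of $K$ with $q=q_n$. Let $\hat h_n$ minimize $K_{nh}$. As in Stone (1985), this rule is called *asymptotically optimal* if
$$\lim_n\frac{L_{n\hat h_n}}{\min_hL_{nh}}=1\quad\text{with probability one.}$$
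The denominator is the smallest loss realized on the whole sample. It can be far below the smallest expected loss.

**CONDITION 1.** There is a $\beta>0$ such that, with probability one, $\min_hL_{nh}\ge n^{-1+\beta}$ for all large $n$.

**THEOREM 1.** *There is a universal sequence $q_n=n^{o(1)}$ such that, in either problem above and with probability one,*
$$L_{n\hat h_n}^{1/2}\le\min_hL_{nh}^{1/2}+2q_n^3\,n^{-1/2}\quad\text{for all large }n. \tag{1}$$
*In particular, $\hat h_n$ is asymptotically optimal under Condition 1.*

This follows from a statement about one estimate. Set $K^0=n^{-1}\sum_i\gamma(p,Z_i)$, which does not depend on the estimate.

**THEOREM 2.** *Given $\kappa,c>0$, there is an $n_0=n_0(B,\rho,\kappa,c)$ such that, for $n\ge n_0$, every integer $q\ge n^\kappa$, and every $P$ and bagged estimate $f$ as above,*
$$\Pr\Big(|K-K^0-L(f)|>q^3\Big[\sqrt{L(f)/n}+1/n\Big]\Big)\le n^{-c}.$$

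Apart from the factor $q^3$, this is the accuracy that Bernstein's inequality gives for an independent test sample of size $n$. The sequence $q_n$ comes from a diagonal argument. The explicit choice $q_n=\lceil n^\kappa\rceil$ also satisfies (1), and it is asymptotically optimal when Condition 1 holds with $\beta>6\kappa$.

For histograms and other linear estimates, see Stone (1984, 1985), Li (1987), Celisse (2014) and Arlot and Lerasle (2016). For arbitrary estimates, inequalities such as those of van der Vaart, Dudoit and van der Laan (2006) compare the selected estimate with candidates trained on part of the sample. Cornec (2010) and Du et al. (2023) give additive error bounds for cross-validation of ensembles. Soloff, Barber and Willett (2024) prove that bagging stabilizes every bounded procedure. To my knowledge, neither Theorem 1 nor Theorem 2 was previously known for any criterion.

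## 2. Motivation for $K$

Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent random sign, so that $p=0$. Let $\psi_1,\dots,\psi_n$ be Rademacher functions. The signs $U_{ih}=Y_i\psi_h(X_i)$ are independent. Put
$$\xi_h=n^{-1/2}\sum_iU_{ih},\qquad a=1/\log n,\qquad b^2=2n^{-1+\beta},\quad 0<\beta<1/2 .$$

Consider the estimates $f_{nh}=b+a\xi_h\psi_h$, with losses $b^2+a^2\xi_h^2$. They are linear in the empirical distribution, and hence are averages over half-samples. By Hoeffding's inequality, truncating the half-sample estimates at $\pm2$ has an effect smaller than every power of $1/n$. Add the constant estimate $f_{n0}=(a/\sqrt n)^{1/2}$. With probability one, eventually some $|\xi_h|\le n^{-1/2}$. Thus $\min_hL_{nh}\sim b^2$, and Condition 1 holds.

For $h\ge1$, the leave-one-out criterion minus $K^0$ equals
$$\frac1n\sum_if_{nh}^{-i}(X_i)^2-2b\bar Y+\frac{2a\sqrt n}{n-1}(1-\xi_h^2).$$
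This is at least $(3/2-o(1))a/\sqrt n$ when $|\xi_h|\le1/2$. For $h=0$ the corresponding value is $(1+o(1))a/\sqrt n$. So the uncorrected rule eventually selects an estimate with loss at least $a/\sqrt n$, and its loss ratio tends to infinity. The same happens after adding any nonnegative penalty that vanishes for nonrandom estimates, such as a multiple of the jackknife variance.

The difficulty is that deleting $Z_i$ moves the estimate in one direction common to all $i$, by an amount correlated with $Z_i$. This movement is visible in $J$, since $J_{ij}\approx-2aU_{ih}U_{jh}/\sqrt n$ for $i\ne j$. The rank-one matrix that fits these entries has trace $-2a\sqrt n$. After division by $n$, it cancels the offending term $2a/\sqrt n$. The proof of Theorem 2 shows that, to the accuracy stated there, every failure of the leave-one-out criterion has such a low-rank explanation.

No rule has a comparable guarantee, uniformly in $P$, if $s=n$ is allowed. Let $X$ be uniform on $\{0,1\}^{n+1}$ and let $Y=(-1)^{\theta\cdot X}$. Take as candidates the first $n$ parities that agree with the sample, repeating some if necessary. The expected number of incorrect agreeing parities is less than 2, so some candidate has loss zero with probability at least $1-2/n$. On the other hand, at least two parities always agree with the sample. For uniformly distributed $\theta$, every rule therefore incurs loss 2 with probability at least $1/2$.

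## 3. Proofs of Theorems 1 and 2

Let $\sigma$ be uniform on $\{-1,1\}^N$, and let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. For a function $F$ of $\sigma$ with values in a finite-dimensional Hilbert space, set $\|F\|=(E|F|^2)^{1/2}$. Write $F=E_jF+\sigma_j\partial_jF$, where $E_jF$ and $\partial_jF$ do not depend on $\sigma_j$. Thus
$$F(\sigma^j)=F(\sigma)-2\sigma_j\partial_jF(\sigma).$$

If $F$ is a polynomial of degree at most $k$ and $t\ge2$, then
$$(E|F|^t)^{1/t}\le t^{k/2}\|F\|,\qquad \Pr(|F|>e\,t^{k/2}\|F\|)\le e^{-t}. \tag{2}$$
This is the inequality of Bonami (1970), extended to vectors by Minkowski's inequality.

For $I\subset\{1,\dots,N\}$ and an $\mathbb R^I$-valued function $w$, define
$$\nabla w=(\partial_jw_i)_{i,j\in I},\qquad \delta w=\sum_{i\in I}\sigma_iw_i-\operatorname{tr}\nabla w=\sum_{i\in I}\sigma_iE_iw_i .$$
For polynomials of degree at most $k$, expansion in monomials and the Cauchy–Schwarz inequality give
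$$\sum_j\|\partial_jF\|^2\le k\|F\|^2,\qquad\|\delta w\|^2\le(k+1)\|w\|^2. \tag{3}$$

In this section and the next, constants may depend on $B,\rho,k$ and on $C_0$ below. The notation $x\lesssim y$ means that $x\le(\log n)^Cy$ for large $n$. An event has *overwhelming probability* if its complement has probability $O(n^{-c})$ for every $c$, uniformly in the functions involved.

**LEMMA 1.** *Let $N\le2n$. Let $w$ be an $\mathbb R^I$-valued polynomial of degree at most $k$ with $\|w\|\le C_0n$ and $\|\partial_jw\|\le C_0$ for $j\in I$. With overwhelming probability there is an $I\times I$ matrix $R$, depending on $\sigma$, such that*
$$\operatorname{rank}R\lesssim1,\qquad|\nabla w(\sigma)-R|+|\delta w(\sigma)+\operatorname{tr}R|\lesssim|w(\sigma)|+1 .$$

The bound involves the value $|w(\sigma)|$, which may be much smaller than $\|w\|$. The lemma is proved in Sections 4 and 5.

**PROOF OF THEOREM 2.** Put $\phi(f,z)=\gamma(f,z)-\gamma(p,z)$. In both problems, for $f\in\mathcal F$,
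$$|\phi|\le C,\qquad\int\phi(f,\cdot)\,dP=L(f),\qquad\int\phi(f,\cdot)^2dP\le CL(f). \tag{4}$$

*Reduction to random signs.* Take $N=2n$ observations and an independent $\sigma$, and set $S=\{i:\sigma_i=1\}$. Given $\#S=n$, the observations indexed by $S$ serve as the sample and the others form an independent test sample. This conditioning multiplies probabilities by at most $C\sqrt n$. For now, hold the observations fixed and let $\sigma$ be uniform.

Set $f_U=0$ when $\#U<s$. Let $T$ contain each index independently with probability $(1+\rho)/2$, and let $\bar f_U$ be the average of $f_{U\cap T}$ over $T$. If $\#U\ge n-2$, then
$$\bar f_U=\Pr(\#(U\cap T)\ge s)\,f_U,$$
which differs from $f_U$ by an exponentially small amount. Define
$$u_i(\sigma)=\phi(\bar f_{S\setminus\{i\}},Z_i),$$
which does not depend on $\sigma_i$. When $\#S=n$, the following hold up to exponentially small errors:
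$$u_i=\phi(f^{-i},Z_i)\ \ (i\in S),\qquad u_i=\phi(f,Z_i)\ \ (i\notin S),\qquad2\partial_ju_i=J_{ij}\ \ (i,j\in S). \tag{5}$$

*Reduction to bounded degree.* Let $T'$ be an independent copy of $T$. Since $\phi$ is quadratic in $f$, the function $u_i$ is an average over $(T,T')$ of uniformly bounded functions of $(\sigma_j:j\in T\cup T')$. The monomial indexed by a set $Q$ can occur in such a function only if $Q\subset T\cup T'$. That event has probability $\rho_1^{\#Q}$, where $\rho_1=1-(1-\rho)^2/4$. By the Cauchy–Schwarz inequality and Parseval's identity, the coefficients of $u_i$ satisfy
$$\sum_Q\rho_1^{-\#Q}\hat u_i(Q)^2\le C. \tag{6}$$

Divide the indices into $m=\lceil n^{\kappa/2}\rceil$ classes. Obtain $v_i$ from $u_i$ by removing the monomials that have more than $k$ indices in the class of $i$. Under a uniformly random division, $Q$ has more than $k$ indices in some class with probability at most $(\#Q)^{k+1}m^{-k}$. By (6), some division therefore gives $\|u-v\|^2\le CNm^{-k}$. Fix such a division.

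If $k$ is large enough in terms of $\kappa$ and $c$, then Markov's inequality shows that
$$|u-v|\le n^{-2}\quad\text{at }\sigma\text{ and at every }\sigma^j, \tag{7}$$
except with probability $O(n^{-c-1})$.

*Choice of blocks.* Consider one class $A$, and condition on the signs outside it. For $i\in A$, the function $v_i$ is now the orthogonal projection of $u_i$ onto the polynomials of degree at most $k$. Hence, in the conditional norm,
$$\|v_i\|\le C,\qquad\sum_{j\in A}\|\partial_jv_i\|^2\le C.$$
In any nonempty $A'\subset A$, at least half of the indices $j$ thus satisfy $\sum_{i\in A'}\|\partial_jv_i\|^2\le2C$. Starting with $A'=A$, make these indices a block, remove them, and repeat. Over all classes this produces at most $m(1+\log_2N)\le q$ blocks.

Fix a block $I$. By (2), with overwhelming probability all row and column sums of the matrix $((\partial_jv_i)^2)_{i,j\in I}$ are $\lesssim1$. Put $r_I=1+|v_{I\setminus S}|$, where $v_U=(v_i(\sigma))_{i\in U}$. Lemma 1 will be applied twice, on the event (7).

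First take $w_i=v_i^2$, so that $\delta w=\sum_I\sigma_iv_i^2$. Here
$$\partial_jw_i=2(E_jv_i)\,\partial_jv_i=2v_i\,\partial_jv_i-2\sigma_j(\partial_jv_i)^2 .$$
The first expression, Hölder's inequality and (2) verify the hypotheses of the lemma. In the second expression, the first term defines a matrix of Euclidean norm $\lesssim|v_I|$. The other term defines a matrix of operator norm $\lesssim1$, by the bounds on row and column sums. Also $|w|\le C|v_I|$.

The matrix $R$ of Lemma 1 therefore has operator norm $\lesssim|v_I|+1$. Since its rank is $\lesssim1$, the same bound holds for $|\operatorname{tr}R|$, and hence for $|\delta w|$. But $|v_I|^2=2|v_{I\setminus S}|^2+\delta w$. It follows that
$$|v_I|\lesssim r_I. \tag{8}$$

Next take $w_i=v_i(1+\sigma_i)/2$, so that $\delta w=\frac12\sum_I\sigma_iv_i$. The matrix $\nabla w$ has diagonal entries $v_i/2$ and off-diagonal entries $1_{\{i\in S\}}\partial_jv_i$. Let $R$ be the matrix given by Lemma 1.

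On $(I\setminus S)\times(I\setminus S)$ the matrix $\nabla w$ is diagonal. By (8), the restriction of $R$ to this set has norm $\lesssim r_I$, and so its trace has absolute value $\lesssim r_I$. Let $R_I$ be the restriction of $2R$ to $(I\cap S)\times(I\cap S)$. By (5), (7) and (8), when $\#S=n$,
$$|J_{I\cap S}-R_I|\lesssim r_I,\qquad\Big|\sum_{i\in I}\sigma_iu_i+\operatorname{tr}R_I\Big|\lesssim r_I. \tag{9}$$

*Comparison with the best fit.* Now let the observations be random and condition on $\#S=n$. Except with probability $O(n^{-c-1/2})$, the bounds (9) hold for all blocks. Set $r=(nL(f)+q)^{1/2}$. Apply Bernstein's inequality to the test sample, using (4) and (5). With overwhelming probability,
$$\sum_Ir_I^2\lesssim r^2,\qquad\Big|\sum_{i\notin S}u_i-nL(f)\Big|\lesssim r .$$
The sets $I\cap S$ and matrices $R_I$ thus form a $q$-fit with residual $\lesssim r$. By summing (9), its trace $\tau'$ satisfies
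$$\Big|\sum_{i\in S}\phi(f^{-i},Z_i)+\tau'-nL(f)\Big|\lesssim q^{1/2}r .$$

A best $q$-fit also has residual $\lesssim r$. Intersect the two partitions, obtaining at most $q^2$ cells. On each cell, the difference between the two fitted matrices has rank at most $2q$. The squared norms of these differences have sum $\lesssim r^2$. Since $|\operatorname{tr}M|\le(\operatorname{rank}M)^{1/2}|M|$, the Cauchy–Schwarz inequality gives $|\tau-\tau'|\lesssim q^{3/2}r$. Consequently
$$n\,|K-K^0-L(f)|\lesssim q^2\big(\sqrt{nL(f)}+1\big).$$
For large $n$, the logarithmic factor is less than $q$. ∎

**PROOF OF THEOREM 1.** Choose increasing integers $n_j\ge n_0(j,1-1/j,1/j,j)$ for $j\ge2$. Set $q_n=\lceil n^{1/j}\rceil$ for $n_j\le n<n_{j+1}$, and put $a_n=q_n^3/\sqrt n$. By Theorem 2 and the Borel–Cantelli lemma, with probability one, for all large $n$ and all $h\in H_n$,
$$|K_{nh}-K^0-L_{nh}|\le a_nL_{nh}^{1/2}+a_n^2 .$$
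Let $x=L_{n\hat h_n}^{1/2}$ and $y=\min_hL_{nh}^{1/2}$. Then $x^2-y^2\le a_n(x+y)+2a_n^2$, which implies $x\le y+2a_n$. Under Condition 1, $a_n/y\to0$. ∎

## 4. Proof of Lemma 1

The main tool is the next result. It says that a value of a polynomial, even an unusually small one, is an ordinary-sized value of some member of a fixed space of low dimension.

**LEMMA 2.** *For each $k$ there is a constant $C$ with the following property. Let $\ell\ge\max(2,\log N)$ be an integer. Let $U$ be a real linear space of polynomials of degree at most $k$, with values in a Euclidean space, such that $\dim U\le\ell$. Then there is a space $W\supset U$ of such polynomials, with $\dim W\le\ell^C$, for which the following holds with probability at least $1-e^{-\ell}$. For every $F\in U$ there is a $G\in W$ such that*
$$G(\sigma)=F(\sigma),\qquad\|G\|\le\ell^C|F(\sigma)|+e^{-\ell}\|F\| .$$

To deduce Lemma 1, let $W_0$ be the span of $w$. Apply Lemma 2 three times, with values of $\ell$ between $(\log n)^2$ and a power of $\log n$. This gives spaces
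$$W_0\subset W_1\subset W_2\subset W_3,\qquad\dim W_3\lesssim1 .$$
With overwhelming probability, the three conclusions hold at $\sigma$ and at every $\sigma^j$.

Let $\omega_j^2$ be $n^{-2}$ plus the sum of $\|\partial_jG\|^2$ over an orthonormal basis of $W_3$. By (3), $\sum_j\omega_j^2\lesssim1$. With overwhelming probability, the following hold at $\sigma$ for all $G,G'\in W_3$ and $j\in I$:
$$|\partial_jw|\lesssim1,\qquad|\partial_jG|\lesssim\omega_j\|G\|,\qquad|\delta G|\lesssim\|G\|, \tag{10}$$
$$\Big|\sum_{j\in I}\sigma_j\langle G,\partial_jw\rangle\,\partial_jG'_j\Big|\lesssim\|G\|\,\|G'\|. \tag{11}$$

It is enough to check these bounds on the basis. Then (10) follows from (2) and (3). In (11), replacing $G$ by $E_jG$ in the $j$th term changes the sum by $\lesssim\sum_j\omega_j^2$. The new sum is $\delta y$, where $y_j=\langle E_jG,\partial_jw\rangle\,\partial_jG'_j$ does not depend on $\sigma_j$. By Hölder's inequality and (2), $\|y_j\|\le C\omega_j$. So (11) also follows from (2) and (3).

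Fix a $\sigma$ with all these properties, and put $r=|w(\sigma)|+1$. All derivatives below are evaluated at $\sigma$.

Since $|w(\sigma^j)|\lesssim r$ for $j\in I$, there are $G,G^j\in W_1$ of norm $\lesssim r$ with $G(\sigma)=w(\sigma)$ and $G^j(\sigma^j)=w(\sigma^j)$. By (10), the vector $-2\sigma_j\partial_jw$ is within $\lesssim\omega_jr$ of $(G^j-G)(\sigma)$.

Consider the map $W_1\to\mathbb R^I$ given by evaluation at $\sigma$. Let $V$ be the span of its left singular vectors with singular values at least $1/n$. Since $\omega_j\ge1/n$,
$$\operatorname{dist}(\partial_jw,V)\lesssim\omega_jr. \tag{12}$$
Each of these orthonormal singular vectors is the value at $\sigma$ of an element of $W_1$ with norm at most $n$. Hence they can be written as $Q_a(\sigma)$, with $Q_a\in W_2$ and $\|Q_a\|\lesssim1$. Define
$$D^j=\sum_a\langle Q_a(\sigma),\partial_jw\rangle\,Q_a\in W_2 .$$
Then $\|D^j\|\lesssim1$, and $D^j(\sigma)$ is the projection of $\partial_jw$ onto $V$.

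With $\sigma_j$ regarded as a fixed number, the polynomial $\sigma_j(G-w)/2-D^j$ belongs to $W_2$ and has norm $\lesssim nr$. Its value at $\sigma^j$ is
$$\partial_jw-\partial_jG-D^j(\sigma)+2\sigma_j\partial_jD^j .$$
By (10) and (12), this value has norm $\lesssim\omega_jr$. It therefore equals $H^j(\sigma^j)$ for some $H^j\in W_3$ with $\|H^j\|\lesssim\omega_jr$. Rearranging gives
$$\partial_jw=(D^j+H^j)(\sigma)+\partial_jG-2\sigma_j\partial_jD^j-2\sigma_j\partial_jH^j. \tag{13}$$

Let $R$ have columns $(D^j+H^j)(\sigma)$. Its rank is at most $\dim W_3$. By (10) and (13), the $j$th column of $\nabla w-R$ has norm $\lesssim\omega_jr$, so $|\nabla w-R|\lesssim r$.

Take the $j$th coordinate of (13) and sum over $j\in I$. Since $w(\sigma)=G(\sigma)$, the result is
$$\delta w+\operatorname{tr}R=\delta G+2\sum_j\sigma_j\partial_jD^j_j+2\sum_j\sigma_j\partial_jH^j_j .$$
In absolute value, the first term on the right is $\lesssim r$ by (10). The second is $\lesssim1$ by (11), applied to the pairs $(Q_a,Q_a)$. The third is $\lesssim\sum_j\omega_j^2r\lesssim r$. ∎

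## 5. Proof of Lemma 2

In this section $C$ depends only on $k$ and may change between occurrences. Throughout, $\ell\ge\max(2,\log N)$ is an integer.

**LEMMA 3.** *Let $F$ be a polynomial of degree at most $k$, where $k\ge1$, with values in a Euclidean space. Suppose that $\|F\|\le e^\ell$ and $\Pr(|F|\le1)\ge e^{-\ell}$. Then*
$$F=D+\sum_ac_aG_a,$$
*with at most $\ell^C$ terms in the sum. Here $D$ has degree at most $k$ and $\|D\|\le\ell^C$. Each $G_a$ has degree at most $k-1$, each $c_a$ is a real function of $\sigma$, and $\|G_a\|$ and $\max|c_a|$ are at most $\exp(\ell^C)$.*

The closest result known to me is a tensor decomposition of Kane (2017) for Gaussian variables, which loses a small power of the small ball radius. Lemma 2 is in the spirit of his structure theorem. For analogues over finite fields, see Green and Tao (2009), Milićević (2019) and Janzer (2020).

The proof below draws on three known ideas. These are decoupling as in Costello, Tao and Vu (2006), volume sampling as in Deshpande et al. (2006), and differentiation of a polynomial identity as in Draisma (2019) and Cohen and Moshkovitz (2023).

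**PROOF OF LEMMA 2.** Use induction on $k$. For $k=0$ take $W=U$. For $k\ge1$, it suffices to treat $\ell$ above a constant depending on $k$, since $\ell$ may be increased.

Let $\mathcal N$ be an $e^{-2\ell}$-net in the unit sphere of $U$, with at most $e^{3\ell^2}$ elements. Put $\ell_1=4\ell^2$. For $F\in\mathcal N$, let $\varepsilon_F$ be the least $\varepsilon\ge e^{-\ell_1}$ such that $\Pr(|F|\le\varepsilon)\ge e^{-\ell_1}$. Except with probability $e^{-2\ell}$,
$$\varepsilon_F\le|F(\sigma)|+e^{-\ell_1}\quad\text{for all }F\in\mathcal N. \tag{14}$$

Among the polynomials $F/\varepsilon_F$, choose a basis $F_1,F_2,\dots$ of their span with maximal volume. By Cramer's rule, each $F\in\mathcal N$ has the form $\varepsilon_F\sum_bx_bF_b$ with $|x_b|\le1$. Apply Lemma 3, with parameter $\ell_1$, to each $F_b$. Let $D_b$ be the first term of its decomposition. Let $U'$ be the span of all the polynomials $G_a$ obtained.

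By (2), except with probability $e^{-2\ell}$, all the $D_b$ and all members of a fixed orthonormal basis of $U$ have values of norm at most $\ell^C$ at $\sigma$.

For $F\in\mathcal N$, put $D_F=\varepsilon_F\sum_bx_bD_b$. Both $\|D_F\|$ and $|D_F(\sigma)|$ are at most $\ell^C\varepsilon_F$. Freezing the functions $c_a$ at $\sigma$ gives an $F'\in U'$ with
$$F'(\sigma)=F(\sigma)-D_F(\sigma),\qquad\|F'\|\le\exp(\ell^C)\,\varepsilon_F .$$

Apply the induction hypothesis to $U'$, with a sufficiently large power of $\ell$ as parameter, to obtain a space $W'$. Except with probability $e^{-2\ell}$, every such $F'$ agrees at $\sigma$ with a $G'\in W'$ satisfying $\|G'\|\le\ell^C(|F(\sigma)|+\varepsilon_F)$.

Let $W$ be spanned by $U$, $W'$ and the $D_b$. The polynomial $D_F+G'$ agrees with $F$ at $\sigma$. By (14), its norm is at most $\ell^C(|F(\sigma)|+e^{-\ell_1})$.

An arbitrary unit vector $F\in U$ is the sum of a member of $\mathcal N$ and a remainder of norm at most $e^{-2\ell}$. The value of this remainder at $\sigma$ has norm at most $\ell^Ce^{-2\ell}$. Adding the remainder to the polynomial just constructed gives a $G\in W$ with
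$$G(\sigma)=F(\sigma),\qquad\|G\|\le\ell^C(|F(\sigma)|+e^{-2\ell}).$$
For large $\ell$ we have $\ell^Ce^{-2\ell}\le e^{-\ell}$. The exceptional probabilities total at most $3e^{-2\ell}\le e^{-\ell}$. ∎

The proof of Lemma 3 needs the fact that a multilinear map which is often small has an approximate zero in a product of random subspaces.

**LEMMA 4.** *Let $T$ be a $k$-linear map from $\mathbb C^{N_1}\times\dots\times\mathbb C^{N_k}$ to a complex Hilbert space, where each $N_\nu\le N$. Let $x_1,\dots,x_k$ have mutually independent coordinates, each distributed as half the difference of two independent random signs. Suppose that $\varepsilon>0$, $|T|\le e^\ell\varepsilon$ and*
$$\Pr(|T(x_1,\dots,x_k)|\le\varepsilon)\ge e^{-\ell}.$$
*There is an $m\le\ell^C$, depending only on $k$ and $\ell$, with the following property. Let $\Gamma_\nu$ be $N_\nu\times m$ matrices whose entries are all independent and uniform on the unit circle. For each $t\ge2$, with probability at least $1-ke^{-t}$, there are unit vectors $z_\nu\in\mathbb C^m$ such that*
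$$|T(\Gamma_1z_1,\dots,\Gamma_kz_k)|\le\ell^Ct^{k/2}\varepsilon .$$

**PROOF.** First consider a linear map $M$ for which the event $A=\{|Mx|\le\varepsilon\}$ has probability at least $e^{-\ell}$. Let $\Sigma=E(xx^\top\mid A)$. Let $\Pi$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalues below $1/4$, and let $r$ be its rank. Since $\operatorname{tr}(M\Sigma M^*)\le\varepsilon^2$,
$$|M-M\Pi|\le2\varepsilon .$$
The variable $\zeta=r/2-|\Pi x|^2$ is a quadratic polynomial in random signs. It has $\|\zeta\|^2\le r$ and $E(\zeta\mid A)\ge r/4$. Hölder's inequality and (2) give $E(\zeta\mid A)\le e\ell\sqrt r$. Hence $r\le120\ell^2$.

Now use induction on $k$, the case $k=0$ being trivial. Let $\mathcal B$ be the set of $y=(x_2,\dots,x_k)$ for which $\Pr(|T(x_1,y)|\le\varepsilon\mid y)\ge e^{-2\ell}$. Then $\Pr(\mathcal B)\ge e^{-2\ell}$. For $y\in\mathcal B$, the preceding paragraph gives a projection $\Pi_y$ of rank at most $480\ell^2$ such that
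$$M_y=T(\cdot,y)-T(\Pi_y\,\cdot,y)$$
has norm at most $2\varepsilon$.

Let $\Gamma$ consist of the first $m_1=480\ell^2+1$ columns of $\Gamma_1$. Multiplying its entries by independent random signs preserves their distribution. Thus (2) applies, with degree one, to the map $\Gamma\mapsto(M_y\Gamma)_{y\in\mathcal B}$. Except with probability $e^{-t}$,
$$E_y(|M_y\Gamma|^2\mid\mathcal B)\le4e^2tm_1\varepsilon^2 .$$
In that case $|M_y\Gamma|\le8\sqrt{tm_1}\,\varepsilon$ on a set of $y$ having probability at least $e^{-2\ell}/2$. For each such $y$, there is a unit vector $z$ with $\Pi_y\Gamma z=0$. It satisfies $|T(\Gamma z,y)|\le8\sqrt{tm_1}\,\varepsilon$.

The map $z\mapsto T(\Gamma z,y)$ has Lipschitz constant at most $\sqrt{m_1}N^{k/2}e^\ell\varepsilon$. So $z$ can be rounded to a fixed net of at most $\exp(\ell^C)$ unit vectors, at a cost of at most $\varepsilon$. Some member $z_1$ of the net therefore satisfies
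$$\Pr\nolimits_y\big(|T(\Gamma z_1,y)|\le9\sqrt{tm_1}\,\varepsilon\big)\ge\exp(-\ell^C).$$
Also $|T(\Gamma z_1,\cdot)|\le\exp(\ell^C)\varepsilon$. Conditionally on $\Gamma$, apply the induction hypothesis to $T(\Gamma z_1,\cdot)$. The new parameter is a power of $\ell$ and does not depend on $t$. Padding the vectors $z_\nu$ with zeros gives a common $m$. ∎

**PROOF OF LEMMA 3.** For $\mathbf i=(i_1,\dots,i_k)$ with distinct entries, let $T(\mathbf i)$ be the coefficient of $\sigma_{i_1}\cdots\sigma_{i_k}$ in $F$. Set $T(\mathbf i)=0$ otherwise. Complexify the space of values.

*Decoupling.* Given a coloring $\chi:\{1,\dots,N\}\to\{1,\dots,k\}$, let $T_\chi$ be the multilinear map obtained by restricting $T$ to the tuples with $\chi(i_\nu)=\nu$ for all $\nu$. Then $|T_\chi|\le\|F\|$.

Take an independent copy $\sigma'$ of $\sigma$, and form the $2^k$ sign vectors that agree on each color with either $\sigma$ or $\sigma'$. By $k$ applications of the Cauchy–Schwarz inequality, $|F|\le1$ at all of them with probability at least $e^{-2^k\ell}$. The alternating sum of these values is $2^kT_\chi(x_1,\dots,x_k)$, where $x_\nu$ is the restriction of $(\sigma-\sigma')/2$ to color $\nu$.

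Hence Lemma 4 applies to every $T_\chi$, with $\varepsilon=1$ and parameter $2^k\ell$. Let $m$ be the resulting integer, and put $d=m^k$.

*An inequality between exterior products.* Introduce indeterminates $g_{\nu ai}$ for $\nu\le k$, $a\le m$ and $i\le N$. For $\alpha\in\mathcal D=\{1,\dots,m\}^k$ and $\mathcal A\subset\mathcal D$, define
$$y_\alpha=\sum_{\mathbf i}T(\mathbf i)\prod_\nu g_{\nu\alpha_\nu i_\nu},\qquad\Omega_{\mathcal A}=\bigwedge_{\alpha\in\mathcal A}y_\alpha,\qquad\Omega_\emptyset=1 .$$

Choose $\chi$ uniformly at random. Given $\chi$, let the $g_{\nu ai}$ with $\chi(i)=\nu$ be independent and uniform on the unit circle, and let the others be zero. Distinct monomials in the $g$'s are then orthogonal.

For a monomial $\mu$, let $M(\mu)$ be the set of indices $i$ occurring in it. Its weight $\pi_\mu=E|\mu|^2$ is zero if some $i$ occurs with two different values of $\nu$. Otherwise $\pi_\mu=k^{-\#M(\mu)}$.

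Apply Lemma 4 with $t=(k+2)\ell d+k$. Except with probability $ke^{-t}$, some linear combination of the $y_\alpha$, with a unit vector of coefficients, has norm at most $\eta_0$, where $1\le\eta_0\le\ell^C$. One of these coefficients has modulus at least $d^{-1/2}$, and so
$$|\Omega_{\mathcal D}|^2\le d\eta_0^2\sum_\alpha|\Omega_{\mathcal D\setminus\{\alpha\}}|^2 .$$
In every case $|\Omega_{\mathcal D}|^2\le e^{(k+2)\ell d}$. Thus
$$E|\Omega_{\mathcal D}|^2\le d\eta_0^2\sum_\alpha E|\Omega_{\mathcal D\setminus\{\alpha\}}|^2+\tfrac12. \tag{15}$$

Set $\eta=2d\eta_0$, and choose $\mathcal A$ to maximize $\eta^{-2\#\mathcal A}E|\Omega_{\mathcal A}|^2$. The maximum is at least 1, so (15) excludes $\mathcal A=\mathcal D$. Fix $\alpha\notin\mathcal A$, and put $\Omega=\Omega_{\mathcal A}$ and $\Omega'=\Omega\wedge y_\alpha$. Then
$$E|\Omega|^2\ge1,\qquad E|\Omega'|^2\le\eta^2E|\Omega|^2. \tag{16}$$

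*Choice of a monomial.* Write $[\Omega]_\mu$ for the coefficient of $\mu$ in $\Omega$. If $\mathbf i$ has distinct entries outside $M(\mu)$, put
$$\mu\mathbf i=\mu\prod_\nu g_{\nu\alpha_\nu i_\nu}.$$
Then $\pi_{\mu\mathbf i}=k^{-k}\pi_\mu$. A monomial of $\Omega'$ arises in this way from at most $d^k$ pairs $(\mu,\mathbf i)$. By (16),
$$\sum_\mu\pi_\mu\sum_{\mathbf i}|[\Omega']_{\mu\mathbf i}|^2\le(kd)^k\eta^2\sum_\mu\pi_\mu|[\Omega]_\mu|^2 .$$
There is therefore a $\mu$ such that
$$|[\Omega]_\mu|^2\ge\tfrac14N^{-kd},\qquad\sum_{\mathbf i}|[\Omega']_{\mu\mathbf i}|^2\le2(kd)^k\eta^2|[\Omega]_\mu|^2. \tag{17}$$
Indeed, $\Omega$ has at most $N^{kd}$ monomials, so those violating the first inequality contribute at most a quarter of $E|\Omega|^2$. Those violating the second contribute at most half.

Fix this $\mu$. Set $M=M(\mu)$, so that $\#M\le kd$, and set $\Phi=[\Omega]_\mu/|[\Omega]_\mu|^2$.

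*Comparison of coefficients.* Let $\iota$ be the adjoint of the map $y\mapsto\Phi\wedge y$. Its operator norm is at most $|\Phi|$. By (17), the vectors $\Delta(\mathbf i)=\iota[\Omega']_{\mu\mathbf i}$ satisfy
$$\sum_{\mathbf i}|\Delta(\mathbf i)|^2\le2(kd)^k\eta^2\le\ell^C. \tag{18}$$
Laplace expansion gives
$$\iota\Omega'=\sum_{\theta\in\mathcal A\cup\{\alpha\}}\lambda_\theta\,y_\theta,\qquad\lambda_\theta=\pm\big\langle\Omega_{(\mathcal A\cup\{\alpha\})\setminus\{\theta\}},\Phi\big\rangle .$$
Here $\lambda_\alpha=\langle\Omega,\Phi\rangle$, so $[\lambda_\alpha]_\mu=1$. By the first part of (17), all coefficients of the scalar polynomials $\lambda_\theta$ have modulus at most $\exp(\ell^C)$.

Compare the coefficients of $\mu\mathbf i$ on the two sides. Suppose that a monomial of $y_\theta$ divides $\mu\mathbf i$. For each $\nu$, its $\nu$th factor is either $g_{\nu\alpha_\nu i_\nu}$ or a variable of $\mu$. Let $A$ be the set of $\nu$ of the second kind.

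If $A$ is empty, then $\theta=\alpha$ and the contribution is $T(\mathbf i)$. Otherwise the complementary monomial, whose coefficient is taken from $\lambda_\theta$, involves $\mathbf i$ only through $\mathbf i_A=(i_\nu)_{\nu\in A}$. Hence, for all $\mathbf i$ with distinct entries outside $M$,
$$T(\mathbf i)=\Delta(\mathbf i)+\sum_{A\ne\emptyset}\ \sum_{\mathbf b\in M^A}c_{A\mathbf b}(\mathbf i_A)\,T(\mathbf b,\mathbf i_{A^c}), \tag{19}$$
where $|c_{A\mathbf b}|\le\exp(\ell^C)$ and $\mathbf b$ occupies the positions in $A$. Since $T$ is real, all terms in (19) are real.

*Return to polynomials.* Multiply (19) by $\sigma_{i_1}\cdots\sigma_{i_k}/k!$ and sum over $\mathbf i$. The left side becomes the part of $F$ of degree $k$ that involves no index of $M$. The first term on the right becomes a polynomial $D$, and $\|D\|\le\ell^C$ by (18).

For each $(A,\mathbf b)$, summing separately over $\mathbf i_A$ and $\mathbf i_{A^c}$ gives a scalar polynomial times a vector polynomial of degree at most $k-1$. This product differs from the required sum only by terms with a repeated index. Those terms have degree less than $k$, because $\sigma_i^2=1$.

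The monomials of $F$ that meet $M$ can be grouped as $\sum_{b\in M}\sigma_bG_b$, with each $G_b$ of degree at most $k-1$. Collect all remaining terms of degree less than $k$ into one polynomial $G_0$, and set $c_0=1$. The number of products is at most $(1+kd)^k+kd+1\le\ell^C$, and every factor is bounded by $\exp(\ell^C)$. ∎
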